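\documentclass{article}
\usepackage[margin=8em]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Ot}{\widetilde{O}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\mat}[1]{\boldsymbol{#1}}
\DeclarePairedDelimiter{\norm}{\|}{\|}

\begin{document}

\title{Approximate matrix multiplication from sampling and Grover iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A product of matrices can be approximated by sampling random walks through its factors. Apers, Cornelissen and Wang ('25) sharpened this method of Cohen and Lewis ('99), and obtained a quantum speedup by calling a general multivariate mean estimator. We give a short, self-contained proof of their classical and quantum bounds. The main observation is that the classical algorithm does the hard part of the quantum one: once a classical estimate has been subtracted, the phase of an ordinary Grover iterate is so nearly linear that a Fourier transform reads off the remaining error. The proof needs no singular value transformation, oracle conversion, quantile estimation or adaptive refinement.
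\end{abstract}

\section{Introduction}

Despite steady progress on the matrix multiplication exponent, every known algorithm for the exact product of two matrices takes polynomially longer than reading them. One can often do better by accepting some error.

\begin{definition}[Approximate matrix multiplication]\label{def:problem}
The input is $\varepsilon>0$ and matrices $\mat{A}_\ell\in\Rbb^{n_{\ell-1}\times n_\ell}$ for $\ell\in[k]$, with $n_0=n$ and $n_k=m$. The \emph{max-norm problem} asks for $\mat{C}$ with $\norm{\mat{C}-\mat{A}_1\cdots\mat{A}_k}_{\max}\le\varepsilon$. The \emph{Frobenius norm problem} asks the same for $\norm{\cdot}_F$.
\end{definition}

Write $\overline{\mat{A}}$ for the entry-wise absolute value of $\mat{A}$. The cost of random walk algorithms is governed by the sum and the maximum of the entries of one matrix:
\[
\mat{M}=\overline{\mat{A}}_1\cdots\overline{\mat{A}}_k,\qquad W=\norm{\mat{M}}_{1,1},\qquad H=\norm{\mat{M}}_{\infty,\infty}.
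\]
Building on Cohen \textit{\&} Lewis \cite{CL99}, Apers, Cornelissen and Wang proved the following \cite[Theorem 1.2; in detail, Theorems 3.4 and 3.5]{ACW25}.

\begin{theorem}[Simplified version of Theorems \ref{thm:classical} \textit{\&} \ref{thm:quantum}]\label{thm:main}
After classical preprocessing in time near-linear in the input size, the problems of Definition \ref{def:problem} can be solved with high probability in the following run-times.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{r|cc}
 & \norm{\cdot}_{\max} & \norm{\cdot}_F\\\hline
\text{classical (RAM)} & \Ot(kHW/\varepsilon^2) & \Ot(kW^2/\varepsilon^2)\\
\text{quantum (QRAM)} & \Ot(kW/\varepsilon) & \Ot(k\sqrt{nm}\,W/\varepsilon)
\end{array}
\]
\end{theorem}

Most of the depth of their proof lies in the quantum multivariate mean estimator of Cornelissen, Hamoudi and Jerbi \cite{CHJ22}, which it uses as a black box. Our contribution is a proof without such a box.
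\begin{itemize}
\item For the quantum bounds, we replace the mean estimator by one eigenvector identity for the Grover iterate and one second-moment calculation.
\item For the classical bounds, we keep the random variable of \cite{ACW25} and analyze it with a telescoping product and the same second moment.
\end{itemize}

\subsection{Random walk algorithms}

A random walk through the factors returns a position in the output matrix and a sign. We view this as a signed basis vector $\vec{X}$, whose mean is $\vec{\mu}=\mat{A}_1\cdots\mat{A}_k/W$. The average $\hat{\vec{\mu}}$ of $N$ walks has mean squared Euclidean error at most $1/N$. This is essentially the classical algorithm.

The quantum algorithm should reach error $O(1/T)$ per entry with $O(T)$ walks. By Jordan's method \cite{Jor05}, it is enough to apply the phase $e^{iTx}$, where $x=\langle\vec{y},\vec{\mu}\rangle$, in superposition over a grid of vectors $\vec{y}$. Running $T$ Grover iterations produces $e^{iT\arcsin x}$ instead. We leave the arcsine in place and make its argument small. If we estimate $\vec{\mu}-\hat{\vec{\mu}}$ rather than $\vec{\mu}$, then $x$ has mean square $O(1/N)$ over the grid. The Grover iterations implement $e^{iTx}$ with squared error $O(Tx^2)$, so $N=O(T)$ classical walks suffice, and these fit in the quantum time budget.

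\subsection{Discussion}

The individual tools are known. Fourier sampling of a linear phase followed by a median is the template of \cite{Jor05,GAW19,vA21,CHJ22}. The closest statement to the one we need is van Apeldoorn's multidimensional amplitude estimation \cite{vA21}, which treats unsigned basis vectors. We also credit to that work the idea of keeping only the coordinates seen in a classical sample. Subtracting a rough estimate of the mean is a standard step \cite{Mon15,CHJ22,Tan25}.

The closest earlier arguments are those of Wada, Yamamoto and Yoshioka \cite{WYY24} and Tang \cite{Tan25}, who both combine recentering with powers of Grover-like operators. The former do so inside an adaptive loop, with amplified block encodings and post-selection. The latter uses a generalized Grover operator, and either loses a factor $d^{1/4}$ in dimension $d$ or runs a whole univariate estimator coherently. What we add is the pairing of Lemma \ref{lem:grover} with the Euclidean error of a single empirical mean, which makes these devices unnecessary here.

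Our argument uses the bound $\norm{\vec{X}}_1\le1$, so it does not reprove the general theorem of \cite{CHJ22}. We also do not treat the separate results on sketching in \cite{ACW25}.

\section{Preliminaries}

\subsection{Notation and computational model}\label{sec:model}

We identify $n\times m$ matrices with vectors indexed by \emph{positions} $u\in[n]\times[m]$, so the two norms of interest become $\norm{\cdot}_\infty$ and $\norm{\cdot}_2$. Estimates are stored and returned as lists of non-zero entries. The notation $\Ot(g)$ suppresses factors polylogarithmic in $g$ and in the input size $s$.\footnote{The latter factors can be charged to preprocessing, since $g\log^c s\le g\log^c g+s\log^c s$ for $g,s\ge1$.}

We work in the model of \cite[Section 2.3]{ACW25}. Real arithmetic has unit cost, and so does a QRAM gate, which swaps a qubit with the memory cell named by an address register. As usual, we may rotate a qubit by an amount specified in another register.\footnote{Approximate rotations suffice. In a run of $t$ gates, accuracy $1/(100t)$ per gate costs a factor $\operatorname{polylog}(t)$ and changes probabilities by at most $0.01$. The proof of Theorem \ref{thm:quantum} leaves room for this.} We use the standard fact that the probability of a measurement event differs between two unit vectors by at most their Euclidean distance.

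\subsection{Probability theory results}

One form of the median trick \cite{JVV86,AMS99} serves for both norms. We write $\vec{z}_J$ for the restriction of $\vec{z}$ to a set $J$ of coordinates.

\begin{lemma}[Coordinate-wise median]\label{lem:median}
Suppose a random vector $\vec{z}$ satisfies $\Pbb[\norm{(\vec{z}-\vec{\mu})_J}_2>r]\le1/8$. Let $\widetilde{\vec{\mu}}$ be the coordinate-wise median of an odd number $R$ of independent copies. Then $\norm{(\widetilde{\vec{\mu}}-\vec{\mu})_J}_2\le2r$ with probability at least $1-e^{-R/32}$.
\end{lemma}

\begin{proof}
Call a copy good if its error on $J$ is at most $r$. By Hoeffding's inequality, at least $3R/4$ copies are good, except with probability $e^{-2R/8^2}$. In each coordinate $u$, at least $R/2$ copies are at least as far from $\mu_u$ as the median is, and at least $R/4$ of those are good. Summing over $u\in J$ gives
\[
\frac R4\,\norm{(\widetilde{\vec{\mu}}-\vec{\mu})_J}_2^2\le\sum_{\vec{z}\text{ good}}\norm{(\vec{z}-\vec{\mu})_J}_2^2\le Rr^2.\qedhere
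\]
\end{proof}

If each copy has at most $N$ non-zero entries, the median can be found in time $\Ot(RN)$ by sorting these entries.

\subsection{Quantum subroutines}

The first subroutine is the last step of textbook phase estimation \cite[Section 5.2]{NC00}. For $T$ a power of two, let $\ket{F_\theta}=T^{-1/2}\sum_{a=0}^{T-1}e^{ia\theta}\ket{a}$. The states with $\theta\in\frac{2\pi}{T}\mathbb{Z}\cap(-\pi,\pi]$ form the Fourier basis, in which one can measure with $O(\log^2T)$ gates.

\begin{lemma}[Fourier measurement]\label{lem:fourier}
Let $T\ge70$ and $|\theta|\le2$. Measuring $\ket{F_\theta}$ in the Fourier basis gives $\theta'$ with $|\theta'-\theta|\le70/T$, except with probability at most $1/20$.
\end{lemma}

\begin{proof}
By summing a geometric series, an outcome at distance $2\pi r/T\in(0,\pi]$ from $\theta$ on the circle has probability at most $(T\sin(\pi r/T))^{-2}\le1/(4r^2)$. Those with $r>11$ have total probability at most $2\sum_{r\ge11}1/(4r^2)\le1/20$. The others lie within $22\pi/T\le70/T\le1$ of $\theta$, and there is no wrap-around because $|\theta|+1<\pi$.
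\end{proof}

The second subroutine turns a small expectation value into a phase. Up to a global phase, $G$ below is the usual Grover iterate \cite{BHMT02}.

\begin{lemma}[Grover iterations are nearly linear]\label{lem:grover}
Let $U$ be a unitary, $\ket{\phi}=U\ket{0}$, and $x=\bra{\phi}Z\ket{\phi}$, where $Z$ is the Pauli-$Z$ gate on the last qubit. Define the unitaries
\[
G=i\,(2\ket{\phi}\!\bra{\phi}-I)Z,\qquad V=\tfrac{1}{\sqrt2}(I-iZ)\,U.
\]
Then for every integer $T\ge1$,
\[
\norm[\big]{V^\dagger G^{T}V\ket{0}-e^{iTx}\ket{0}}\le4\sqrt{T}\,|x|.
\]
\end{lemma}

\begin{proof}
Let $\alpha=\arcsin x$ and $\ket{v}=\frac1{\sqrt2}(e^{i\alpha}I-iZ)\ket{\phi}$. We have $G\ket{\phi}=(2ixI-iZ)\ket{\phi}$ and $GZ\ket{\phi}=i\ket{\phi}$. Since $1+2ixe^{i\alpha}=e^{2i\alpha}$, it follows that
\[
G\ket{v}=\tfrac1{\sqrt2}\big((1+2ixe^{i\alpha})I-ie^{i\alpha}Z\big)\ket{\phi}=e^{i\alpha}\ket{v}.
\]
Thus $G^T-e^{iT\alpha}I$, which has norm at most $2$, annihilates $\ket{v}$. As $\norm{V\ket{0}-\ket{v}}\le|\alpha|/\sqrt2$, we get
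\[
\norm[\big]{V^\dagger G^TV\ket{0}-e^{iT\alpha}\ket{0}}\le\sqrt2\,|\alpha|\le\tfrac{\pi}{\sqrt2}|x|.
\]
The Taylor coefficients of $\arcsin$ are non-negative, so $|\alpha-x|\le(\frac\pi2-1)|x|^3\le x^2$. Hence
\[
|e^{iT\alpha}-e^{iTx}|\le\min\{2,Tx^2\}\le\sqrt{2T}\,|x|.
\]
Adding the two errors proves the claim, because $\pi/\sqrt2+\sqrt2<4$.
\end{proof}

\section{The Cohen-Lewis algorithm}

\subsection{Sampling a path}

We use the walk of \cite{CL99}, started from a random row as in \cite{ACW25}. A \emph{path} is a tuple $\gamma=(j_0,\dots,j_k)$ with $j_\ell\in[n_\ell]$. Its weight and its signed endpoint vector are
\[
w(\gamma)=\prod_{\ell=1}^k[\mat{A}_\ell]_{j_{\ell-1}j_\ell},\qquad \vec{X}(\gamma)=\operatorname{sign}(w(\gamma))\,\vec{e}_{(j_0,j_k)}.
\]

\begin{lemma}[Path sampling]\label{lem:path}
Preprocessing in linear time computes $W$. If $W>0$, it also lets us draw a path with probability $P(\gamma)=|w(\gamma)|/W$ in time $\Ot(k)$, and implement a unitary $\ket{0}\mapsto\sum_\gamma\sqrt{P(\gamma)}\ket{\gamma}$ and its inverse in time $\Ot(k)$.
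\end{lemma}

\begin{proof}
Compute $\vec{h}_k=\vec{1}$ and $\vec{h}_{\ell-1}=\overline{\mat{A}}_\ell\vec{h}_\ell$ for $\ell=k,\dots,1$. The entries of $\vec{h}_0$ sum to $W$. Draw $j_0,j_1,\dots,j_k$ in turn, using as conditional probabilities the factors of the telescoping product
\[
\frac{h_0(j_0)}{W}\prod_{\ell=1}^k\frac{[\overline{\mat{A}}_\ell]_{j_{\ell-1}j_\ell}\,h_\ell(j_\ell)}{h_{\ell-1}(j_{\ell-1})}=\frac{|w(\gamma)|}{W}.
\]
An index with $h_\ell(j_\ell)=0$ is never drawn, and lies on no path of non-zero weight.

Store each conditional distribution in a binary tree of partial sums. This takes linear time in total. An index is then drawn by descending its tree, with one biased coin per bit. Replacing each coin by a rotation of a fresh qubit, controlled on the earlier bits, gives the unitary, as in \cite{GR02}.
\end{proof}

If $\varepsilon\ge W$, the zero matrix solves both problems, so assume $\varepsilon<W$ from now on. Let $\vec{\mu}=\E[\vec{X}]$, and let $\vec{p}$ be the distribution of the position $(j_0,j_k)$. Summing over the paths with given endpoints shows that
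\[
W\vec{\mu}=\mat{A}_1\cdots\mat{A}_k,\qquad W\vec{p}=\mat{M},\qquad |\mu_u|\le p_u=\E[X_u^2].
\]
It therefore suffices to estimate $\vec{\mu}$ to error $\varepsilon/W$. The average $\hat{\vec{\mu}}$ of $N$ independent samples of $\vec{X}$ satisfies
\begin{equation}\label{eq:variance}
\E\big[(\hat\mu_u-\mu_u)^2\big]\le\frac{p_u}{N},\qquad\text{and hence}\qquad\E\big[\norm{\hat{\vec{\mu}}-\vec{\mu}}_2^2\big]\le\frac1N.
\end{equation}

\subsection{Classical algorithm}

The max-norm algorithm of \cite{ACW25} sets its number of samples in terms of $H$, and so implicitly takes $H$ as known. We prove the bound under that convention, and also show how to do without it.

\begin{theorem}[Classical random walk algorithm]\label{thm:classical}
Let $\delta\in(0,1)$. After linear-time preprocessing, the max-norm and Frobenius norm problems can be solved in the RAM model, with probability at least $1-\delta$, in respective times
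\[
\Ot\left(k\,\frac{HW}{\varepsilon^2}\log\frac{2nm}{\delta}\right)\qquad\text{and}\qquad\Ot\left(k\,\frac{W^2}{\varepsilon^2}\log\frac2\delta\right).
\]
If $H$ is not supplied, then with probability at least $1-\delta$ the max-norm algorithm is correct and meets the first bound with $\max\{H,\varepsilon\}$ in place of $H$.
\end{theorem}

\begin{proof}
Put $\eta=\varepsilon/W$, and let $\widetilde{\vec{\mu}}$ be the coordinate-wise median of $R$ independent averages of $N$ samples each. This costs $\Ot(kRN)$. By Eq.~\eqref{eq:variance}, Markov's inequality and Lemma \ref{lem:median}, each of the inequalities
\begin{equation}\label{eq:classical}
\norm{\widetilde{\vec{\mu}}-\vec{\mu}}_2\le\sqrt{32/N},\qquad|\widetilde\mu_u-\mu_u|\le\sqrt{32p_u/N}
\end{equation}
fails with probability at most $e^{-R/32}$.

For the Frobenius norm, take $N=\lceil32/\eta^2\rceil$ and $R=O(\log(2/\delta))$. For the max-norm, return zero if $H\le\varepsilon$. Otherwise take $N=\lceil32b/\eta^2\rceil$ with $b=H/W=\norm{\vec{p}}_\infty$, take $R=O(\log(2nm/\delta))$, and apply a union bound over positions.

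If $H$ is unknown, first run the same estimator with the signs removed and $N=\lceil32/\eta\rceil$. Except with probability $\delta/2$, Eq.~\eqref{eq:classical} gives $|\widetilde p_u-p_u|\le\sqrt{\eta p_u}\le(p_u+\eta)/2$ for all $u$. Then $b=2\norm{\widetilde{\vec{p}}}_\infty+\eta$ lies between $H/W$ and $(3H+2\varepsilon)/W$, and we use this $b$ above, with failure probability $\delta/2$.
\end{proof}

Knowing $H$ thus matters only when $\varepsilon>H$, where the zero matrix is already a valid answer. In that case $W/\varepsilon<nm$, so for square matrices the cost is within the preprocessing allowance of Theorem~\ref{thm:main}.

\subsection{Quantum algorithm}

\begin{theorem}[Quantum random walk algorithm]\label{thm:quantum}
Let $\delta\in(0,1)$. After linear-time classical preprocessing, the max-norm and Frobenius norm problems can be solved in the QRAM model, with probability at least $1-\delta$, in respective times
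\[
\Ot\left(k\,\frac{W}{\varepsilon}\log\frac{2nm}{\delta}\right)\qquad\text{and}\qquad\Ot\left(k\sqrt{nm}\,\frac{W}{\varepsilon}\log\frac{2nm}{\delta}\right).
\]
\end{theorem}

\begin{proof}
The second bound is the first at precision $\varepsilon/\sqrt{nm}$. For the first, put $\eta=\varepsilon/(2W)$, let $T$ be the least power of two with $T\ge70/\eta$, and let $N=600T$. We describe a run of cost $\Ot(kT)$ whose output $\vec{z}$ has at most $N$ non-zero entries and satisfies
\begin{equation}\label{eq:run}
\Pbb\big[|z_u-\mu_u|>\eta\big]\le0.11\qquad\text{for every position }u.
\end{equation}
By Lemma \ref{lem:median} with $J=\{u\}$ and a union bound, the median of $O(\log(2nm/\delta))$ runs is then within $2\eta=\varepsilon/W$ of $\vec{\mu}$ in every position, with probability at least $1-\delta$.

\medskip\noindent\textit{One run.}
Draw $N$ classical samples of $\vec{X}$. Let $\hat{\vec{\mu}}$ be their average, let $S$ be the set of positions seen, and write $\vec{\nu}=\vec{\mu}-\hat{\vec{\mu}}$ for the unknown residual. For each $u\in S$, allocate a register holding $a_u\in\{0,\dots,T-1\}$. Together these registers encode a vector $\vec{y}$, with
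\[
y_u=\frac{a_u-(T-1)/2}{T}\quad\text{for }u\in S,\qquad y_u=0\quad\text{for }u\notin S.
\]
The number $f_{\vec{y}}(\gamma)=\langle\vec{y},\vec{X}(\gamma)-\hat{\vec{\mu}}\rangle$ lies in $[-1,1]$, since $\norm{\vec{y}}_\infty\le1/2$ and $\norm{\vec{X}(\gamma)-\hat{\vec{\mu}}}_1\le2$. So Lemma \ref{lem:path}, followed by one rotation, gives a unitary with
\[
U_{\vec{y}}\ket{0}=\sum_\gamma\sqrt{P(\gamma)}\,\ket{\gamma}\left(\sqrt{\tfrac{1+f_{\vec{y}}(\gamma)}{2}}\ket{0}+\sqrt{\tfrac{1-f_{\vec{y}}(\gamma)}{2}}\ket{1}\right).
\]
In this state $Z$ has expectation $\sum_\gamma P(\gamma)f_{\vec{y}}(\gamma)=\langle\vec{y},\vec{\nu}\rangle$. Let $G_{\vec{y}}$ and $V_{\vec{y}}$ be the corresponding unitaries from Lemma \ref{lem:grover}, and prepare
\[
\ket{\Psi}=T^{-|S|/2}\sum_{\vec{y}}\ket{\vec{y}}\otimes V_{\vec{y}}^\dagger G_{\vec{y}}^{T}V_{\vec{y}}\ket{0}.
\]
Measure each register $u\in S$ in the Fourier basis, with outcome $\theta_u$. Output $z_u=\hat\mu_u+\theta_u$ for $u\in S$, and $z_u=0$ elsewhere.

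\medskip\noindent\textit{Error.}
Fix the classical samples, and compare $\ket{\Psi}$ with
\[
\ket{\Phi}=T^{-|S|/2}\sum_{\vec{y}}e^{iT\langle\vec{y},\vec{\nu}\rangle}\ket{\vec{y}}\otimes\ket{0}.
\]
Up to a global phase, $\ket{\Phi}$ is the product state $\big(\bigotimes_{u\in S}\ket{F_{\nu_u}}\big)\otimes\ket{0}$, and $|\nu_u|\le2$. If we measured $\ket{\Phi}$, Lemma \ref{lem:fourier} would show that any given $u\in S$ has $|z_u-\mu_u|=|\theta_u-\nu_u|\le\eta$, except with probability at most $1/20$.

For uniform $\vec{y}$, the coordinates are independent, with mean zero and variance at most $1/12$. Lemma~\ref{lem:grover} therefore gives
\[
\norm[\big]{\ket{\Psi}-\ket{\Phi}}^2\le16T\;\E_{\vec{y}}\big[\langle\vec{y},\vec{\nu}\rangle^2\big]\le\frac{4T}{3}\norm{\vec{\nu}}_2^2.
\]
Now average over the classical samples. By Eq.~\eqref{eq:variance}, the expected distance between the two states is at most $\sqrt{4T/(3N)}<1/20$. So for a fixed position $u$, the probability that $u\in S$ and $|z_u-\mu_u|>\eta$ is at most $1/20+1/20$.

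A position $u\notin S$ can have error above $\eta$ only if $p_u\ge|\mu_u|>\eta$. Such a position is missed by all the samples with probability at most $e^{-N\eta}<0.01$. This proves Eq.~\eqref{eq:run}.

\medskip\noindent\textit{Cost.}
Sampling and sorting $S$ take time $\Ot(kT)$. Since $|S|\le N$, creating the uniform superposition and measuring take time $\Ot(T)$. We compute $\langle\vec{y},\hat{\vec{\mu}}\rangle$ into a work register once, at cost $\Ot(T)$, and uncompute it before measuring.

Each evaluation of $f_{\vec{y}}(\gamma)$ then needs $k$ signs from the input, a binary search for $(j_0,j_k)$ in $S$, and $O(\log T)$ QRAM gates to fetch $y_{(j_0,j_k)}$. This work is uncomputed after the rotation. Hence $U_{\vec{y}}$ and its inverse cost $\Ot(k)$, coherently in $\vec{y}$. So do $V_{\vec{y}}$ and $G_{\vec{y}}=iU_{\vec{y}}(2\ket{0}\!\bra{0}-I)U_{\vec{y}}^\dagger Z$, because the reflection acts only on the path register and the last qubit. The whole run costs $\Ot(kT)$.
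\end{proof}

\section{Complexity comparison}

Theorems \ref{thm:classical} and \ref{thm:quantum} give all four bounds of Theorem \ref{thm:main}, for any number of rectangular factors with entries of either sign. The memory models and the dependence on $\delta$ are those of \cite[Theorems 3.4 and 3.5]{ACW25}. Table \ref{tab:comparison} lists what each proof relies on.

\begin{table}[!ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|p{5.6cm}|p{4.2cm}}
Step & \cite{ACW25}, including \cite{CHJ22} & \textbf{This work}\\\hline
Sampling & stochastic matrix product decomposition & telescoping product\\
Classical error & vector and matrix Bernstein inequalities & Eq.~\eqref{eq:variance} and a median\\
Bounding the variable & quantile estimation, truncation at logarithmically many scales, tail bounds & not needed\\
Linear phase & singular value transformation, amplitude-to-phase conversion & Eq.~\eqref{eq:variance} and Lemma \ref{lem:grover}\\
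Read-out & Fourier measurement and a median & the same
\end{tabular}
\caption{\textbf{Ingredients of the two proofs of Theorem \ref{thm:main}.}}
\label{tab:comparison}
\end{table}

The general estimator also spends an additive $\Ot(nm)$ gates on its grid registers \cite[Section 2.5]{ACW25}, which can exceed the input size when the inner dimensions are small. This term does not arise here, since we allocate registers only to positions that were sampled.

\end{document}
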